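# A Dimension-Free Komlós–Major–Tusnády Coupling of Stochastic ADMM with Its Modified Equation under Nondegenerate Subgaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic ADMM with penalty $\rho=1/\epsilon$ is modelled by a stochastic modified equation (SME). The existing justification compares expectations of smooth test functions in a fixed dimension. We couple whole trajectories on a bounded time interval, with constants independent of the dimension $d$.

We assume stable algorithmic parameters, Lipschitz coefficients, and a convex regularizer whose subgradients grow at most linearly. The gradient noise may depend on the state. It is subgaussian with a matrix $K$, where $1\le\operatorname{tr}K=O(1/\epsilon)$, and its covariance is at least a constant multiple of $K$. For variants that are implicit in the loss, the SME is built from a Moreau envelope of the loss.

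For a smooth regularizer, the root mean square error is $O(\epsilon\sqrt{\operatorname{tr}K\,\log(1/\epsilon)})$. This order is optimal, including the logarithm. For separable nonsmooth regularizers with identity constraint matrix, the error is $O(\epsilon\sqrt{d+\operatorname{tr}K}\,\log^2(1/\epsilon))$. For general nonsmooth regularizers we obtain the square root of the smooth rate. The main tool is a dimension-free strong invariance principle, with polylogarithmic error, for subgaussian martingales whose conditional covariances are random and nondegenerate.

## 1 Introduction

Stochastic versions of the alternating direction method of multipliers (ADMM) are designed for large regularized learning problems

$$
\min_{x\in\mathbb R^d}\ \mathbb E_\xi f(x,\xi)+g(Ax),\qquad A\in\mathbb R^{m\times d}.
$$

They introduce the constraint $z=Ax$ and use one independent sample $\xi_{k+1}$ in each iteration. Zhou, Yuan, Li and Sun (2020) proposed a stochastic differential equation for these methods when the penalty $\rho=1/\epsilon$ is large. Their purpose was to describe the fluctuations of the solution paths.

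Their theorem gives weak order one, for smooth $g$ and fixed $d$. This leaves two gaps. First, the noise-free differential equation also has weak order one, so a statement about random paths needs a stronger notion of error. Second, a stochastic gradient in a large problem has variance of order $d$, and a typical step size is of order $1/d$. The accumulated noise is then of order one, and estimates with unspecified dependence on $d$ give no information.

We therefore ask how closely the algorithm and the equation can be coupled, uniformly in the dimension. For a smooth regularizer and nondegenerate subgaussian noise, the worst-case answer is the length of a single step times $\sqrt{\log(1/\epsilon)}$.

### 1.1 Variants of Stochastic ADMM

Fix $\alpha\in(0,2)$, $c\ge0$ and $\omega,\omega_1\in\{0,1\}$, and put

$$
M=cI+(1-\omega)A^\top A,\qquad \widehat M=cI+(\alpha^{-1}-\omega)A^\top A .
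$$

With the residual $r_k=Ax_k-z_k$, the **general stochastic ADMM (G-sADMM)** of Zhou et al. is

$$
\begin{aligned}
x_{k+1}&=\operatorname*{argmin}_x\Big\{(1-\omega_1)f(x,\xi_{k+1})+\omega_1\langle f'(x_k,\xi_{k+1}),x\rangle\\
&\qquad\qquad+\rho\langle A^\top(r_k+u_k),x\rangle+\tfrac\rho2\langle x-x_k,M(x-x_k)\rangle\Big\},\\
z_{k+1}&=\operatorname*{argmin}_z\Big\{g(z)+\tfrac\rho2|\alpha Ax_{k+1}+(1-\alpha)z_k-z+u_k|^2\Big\},\\
u_{k+1}&=u_k+\alpha Ax_{k+1}+(1-\alpha)z_k-z_{k+1}.
\end{aligned}\tag{1}
$$

It contains the following methods.

1. Standard stochastic ADMM: $\omega_1=\omega=c=0$.
2. Linearized ADMM: $\omega_1=0$, $\omega=1$.
3. Gradient-based ADMM: $\omega_1=\omega=1$.
4. Stochastic gradient descent (SGD): $A=I$, $g=0$, $\alpha=\omega_1=1$, $c=\omega=0$.

### 1.2 Main Results

If $\omega_1=1$, let $F(x,\xi)=f'(x,\xi)$. If $\omega_1=0$, let $F(x,\xi)=f'(x^+,\xi)$, where $x^+$ solves

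$$
M(x^+-x)+\epsilon f'(x^+,\xi)=0 .
$$

In the second case $F$ is the gradient of the Moreau envelope of $f(\cdot,\xi)$ in the metric $M$. Set

$$
b(x)=\mathbb EF(x,\xi),\quad \zeta(x,\xi)=b(x)-F(x,\xi),\quad \Sigma(x)=\operatorname{Cov}\zeta(x,\xi),\quad\sigma=\Sigma^{1/2}.
$$

The SME is

$$
\widehat M\,dX_t=-\big(b(X_t)+A^\top\Lambda_t\big)dt+\sqrt\epsilon\,\sigma(X_t)\,dW_t,\qquad \Lambda_t\in\partial g(AX_t),\quad X_0=x_0. \tag{2}
$$

For $\omega_1=1$ this is the equation of Zhou et al. For $\omega_1=0$ the envelope is needed in high dimension (Section 3).

Suppose that the parameters are stable, the coefficients are Lipschitz, and $g$ is smooth and convex. Suppose also that $\zeta$ is $K$-subgaussian, $\Sigma(x)\succeq K/\kappa$, and $\epsilon\operatorname{tr}K$ is bounded. Section 1.5 states these assumptions precisely. We construct a coupling of (1) and (2) with

$$
\max_{k\le T/\epsilon}\mathbb E|x_k-X_{k\epsilon}|^2\le C\kappa^3\epsilon^2(1+\operatorname{tr}K)\log(1/\epsilon),
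$$

where $C$ does not depend on the dimension. Theorem 2 contains this bound, a bound with the maximum inside the expectation, and the nonsmooth cases. Theorem 3 gives a matching lower bound for bounded $\kappa$ and $\operatorname{tr}K\ge1$.

### 1.3 Review and Related Work

*Continuous models of stochastic algorithms.* Li, Tai and E (2019) developed the SME for SGD. Deterministic limits of ADMM are due to França et al. (2018) and Yuan et al. (2019). The stochastic model is due to Zhou et al. (2020); see also Li (2024). Fontaine et al. (2021) couple SGD with its SME at strong order $1/2$, and at order one when the batch size grows.

In high dimension, Ben Arous et al. (2022) and Paquette et al. (2025) describe summary statistics of SGD. Fan and Wang (2026) show that SGD and its SME can have different limits on a data set of size proportional to $d$. So some hypothesis beyond moment bounds is needed.

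*Strong invariance principles.* Komlós, Major and Tusnády (1975, 1976) coupled a real random walk with exponential moments to Brownian motion, with error $O(\log n)$. Einmahl (1989) and Zaitsev (1998) treated independent vectors, and Zaitsev's constants are polynomial in $d$. Mies and Steland (2023) and Fang et al. (2026) give high-dimensional and dimension-free strong approximations under moment conditions.

For a single sum of independent isotropic vectors of norm $O(\sqrt d)$, the bounds of Zhai (2018), Eldan et al. (2020) and Bonis (2020) give an unnormalized error of order $d$, up to logarithms. Under the stronger subgaussian hypothesis, our error is $O(\sqrt{d\log n})$, with one coupling for all $n$.

For martingales, Skorokhod embedding gives errors of order $n^{1/4}$ up to logarithms (Strassen, 1967). Berkes et al. (2014) pass this exponent for a class of stationary real sequences. Ankirchner et al. (2021) obtain orders up to $1/4$ for Markov chains approximating one-dimensional diffusions. We know of no earlier dimension-free polylogarithmic coupling of martingale paths with random conditional covariances.

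*Ideas used here.* Lemma 5 rests on van Handel (2025) and Hua, Song and Tudose (2026). It adapts a stochastic calculus argument of Song, reproduced in the latter paper as Lemma 2.3. Using the remaining Gaussian steps to smooth a replaced step is Lindeberg's idea, which Zhai (2018) used for transport distances. The forward–backward martingale decomposition follows Lyons and Zheng (1988). Splitting an elliptic noise into additive and multiplicative parts appears in Priola and Wang (2006).

### 1.4 Contributions

- We prove a strong invariance principle for nondegenerate subgaussian martingales in every dimension. It needs no Markov property and no regularity of the conditional laws.
- In our coupling, the only Gaussian noise whose future is used is additive. This lets us pass from the martingale to the nonlinear algorithm with Lipschitz coefficients alone.
- Under the assumptions below, we find the optimal strong error of the SME for smooth regularizers. We also obtain bounds for nonsmooth regularizers, which Zhou et al. studied only numerically.

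### 1.5 Notations and Assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. A vector $Y$ is **$K$-subgaussian** if $\mathbb Ee^{\langle v,Y\rangle}\le e^{\langle v,Kv\rangle/2}$ for all $v$. Such a vector is centered.

Fix $T>0$ and $L\ge1$, and put $n=\lfloor T/\epsilon\rfloor$ and $\ell=\log(1/\epsilon)$. Unless stated otherwise, constants $C$ depend only on $L$ and $T$, and $\epsilon$ is smaller than such a constant. All data of the problem, including $d$ and $m$, may depend on $\epsilon$.

**Assumption I.**

(i) The function $g:\mathbb R^m\to\mathbb R$ is convex, and $|\lambda|\le L(1+|z|)$ for $\lambda\in\partial g(z)$. Each $f(\cdot,\xi)$ is differentiable, and convex if $\omega_1=0$.

(ii) We have $\|A\|\le L$ and $\alpha\ge1/L$. The eigenvalues of $M$ and $\widehat M$ lie in $[1/L,L]$, and

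$$\|(1-\alpha)(I-AM^{-1}A^\top)\|\le1-1/L .$$

(iii) The initial state satisfies $|x_0|\le L$, $z_0=Ax_0$ and $u_0\in\epsilon\,\partial g(z_0)$.

Under the usual choice $c\ge\omega\|A\|^2$, the displayed norm is at most $|1-\alpha|$.

**Assumption II.**

(i) We have $|b(0)|\le L$, $|b(x)-b(y)|\le L|x-y|$ and $\epsilon\|\sigma(x)-\sigma(y)\|_F^2\le L|x-y|^2$.

(ii) There are $K\succ0$ and $\kappa\ge1$, with $\epsilon\operatorname{tr}K\le L$, such that for every $x$ the vector $\zeta(x,\xi)$ is $K$-subgaussian and $\Sigma(x)\succeq K/\kappa$.

An equation with Lipschitz coefficients and an everywhere defined maximal monotone term has a pathwise unique strong solution (Cépa, 1995). This applies to (2) in the inner product of $\widehat M$. The monotone term is absolutely continuous in time because $g$ is finite everywhere.

## 2 Strong Approximation to Stochastic ADMM

We start with the probabilistic result. In it the $\xi_k$ need not be independent.

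**Theorem 1 (strong invariance principle).** *Let $(\xi_k)_{k\ge1}$ take values in a standard Borel space, and let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. Let $\zeta_k\in\mathbb R^d$ be $\mathcal F_k$-measurable, and let $K\succ0$. Suppose that, given $\mathcal F_k$, the vector $\zeta_{k+1}$ is $K$-subgaussian and has covariance $\Sigma_k\succeq K/\kappa$. Put $S_k=\zeta_1+\dots+\zeta_k$ and $K_0=K/(2\kappa)$.*

*Then $(\xi_k)$ can be realized on a space with a filtration $(\mathcal G_k)$ and sequences $(H_k)$, $(N_k)$ such that:*

*(a) $(H_k)$ is a random walk from $0$ with $\mathcal N(0,K_0)$ increments, and the whole walk is $\mathcal G_0$-measurable.*

*(b) $\xi_k$ and $N_k$ are $\mathcal G_k$-measurable, and $N_{k+1}\sim\mathcal N(0,I)$ is independent of $\mathcal G_k$.*

*(c) The error*

$$
R_t=S_t-H_t-\sum_{k<t}(\Sigma_k-K_0)^{1/2}N_{k+1}\tag{3}
$$

*satisfies, for every integer $t\ge1$, every $p\ge2$ and every matrix $B$ with $d$ columns,*

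$$
\|BR_t\|_p\le C\kappa^{3/2}\,p\log p\,\sqrt{\operatorname{tr}(BKB^\top)\log(2t)} .\tag{4}
$$

*The constant $C$ is universal.*

If $\Sigma_k=\Sigma$ is constant, then $S_t-R_t$ is a Gaussian random walk with covariance $\Sigma$. Taking $p$ of order $\log t$ in (4) gives $|R_t|=O(\log^{3/2}t\,\log\log t)$ almost surely. For independent summands in a fixed dimension, the classical almost sure rate $\log t$ is better.

*Sketch of proof.* We maintain a Gaussian buffer and an infinite Gaussian reservoir, both independent of the samples produced so far. A subgaussian increment plus the buffer can be written as a Gaussian vector plus a Gaussian mixture. We produce the random covariance of this mixture by a linear change of the reservoir.

The change moves the path $j$ steps ahead by $O(j^{-1/2})$, and its leading term is centered. Fresh noise partly renews the buffer at each step, so these displacements split into a forward and a backward martingale. Their squares add up to $\sum_j1/j$. ∎

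**Theorem 2 (strong SME for G-sADMM).** *Suppose that Assumptions I and II hold, and let $\delta=\kappa^{3/2}\epsilon\sqrt{(1+\operatorname{tr}K)\,\ell}$. There is a coupling of (1) and (2) for which*

$$D_k=|x_k-X_{k\epsilon}|+|z_k-AX_{k\epsilon}|$$

*has the following bounds.*

*(i) If $g$ has an $L$-Lipschitz gradient, then*

$$
\max_{k\le n}\|D_k\|_2\le C\delta,\qquad \Big\|\max_{k\le n}D_k\Big\|_2\le C\delta\,\ell^{3/2}.
$$

*(ii) If $A=I$ and $g(z)=\sum_ig_i(z^{i})$, then*

$$
\Big\|\max_{k\le n}D_k\Big\|_2\le C\kappa^{3/2}\epsilon\sqrt{d+\operatorname{tr}K}\;\ell^2 .
$$

*(iii) For every $g$ allowed by Assumption I, $\ \max_{k\le n}\|D_k\|_2^2\le C(\delta+\delta^2)$.*

*Sketch of proof.* A change of variables turns (1) into a stochastic subgradient recursion in the metric $\widehat M$. We apply Theorem 1 to its noise and drive (2) by interpolations of $H$ and $N$. The iterates depend on the future of $H$. However, $H$ enters both equations additively and cancels in their difference. Only an ordinary Itô integral remains. ∎

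**Theorem 3 (lower bound).** *For every $d$ and every $K\succ0$ with $\epsilon\operatorname{tr}K\le L$, there is an instance of (1) satisfying Assumptions I and II, with $g=0$ and $\kappa=9/2$, such that every coupling with (2) has*

$$
\max_{k\le n}\mathbb E|x_k-X_{k\epsilon}|^2\ge c_1\epsilon^2\operatorname{tr}K\,\lfloor\log_2n\rfloor .
$$

*The constant $c_1>0$ is universal.*

Complete proofs are in Appendix B.

**Remark 1.** Suppose that $K$ is comparable to $I$ and $\kappa$ is bounded. The accumulated noise has variance of order $\epsilon d$. The squared error in (i) is $O(\epsilon^2d\ell)$, so the relative error is $O(\sqrt{\epsilon\ell})$ for all $d=O(1/\epsilon)$. The squared error in (iii) is $O(\epsilon\sqrt{d\ell})$. This is small compared with $\epsilon d$ once $d\gg\ell$, even for nonseparable regularizers.

**Remark 2.** For $\omega_1=1$ the proof does not use that $F$ is a gradient. Consider a chain in a fixed dimension,

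$$x_{k+1}=x_k-\epsilon b(x_k)+\sqrt\epsilon\,\theta(x_k,\xi_{k+1}).$$

Suppose that $b$ is Lipschitz, that $\theta$ is centered and bounded, and that its covariance is uniformly elliptic with a Lipschitz square root. Part (i), with $\zeta=\theta/\sqrt\epsilon$, couples the chain to its limiting diffusion. The maximal error at the grid times is $O(\sqrt\epsilon\,\ell^2)$ in $L^2$.

## 3 Examples

In both examples the feature vector $a$ is $L\Omega$-subgaussian, where $\Omega=\operatorname{Cov}a\succ0$, $\|\Omega\|\le L$ and $\epsilon\operatorname{tr}\Omega\le L$. Its coordinates need not be independent.

**Example 1: logistic regression.** Let $\omega_1=1$ and $f'(x,\xi)=(\varphi(\langle a,x\rangle)-y)a$, where $\varphi$ is the logistic function. Suppose that $y\in\{0,1\}$ and $\operatorname{Var}(y\mid a)\ge1/L$.

Since $|\langle v,f'\rangle|\le|\langle v,a\rangle|$, the noise is $C\Omega$-subgaussian. Conditioning on $a$ gives $\Sigma(x)\succeq\Omega/L$. The drift is Lipschitz, and Lemma 7 gives

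$$
\epsilon\|\sigma(x)-\sigma(x')\|_F^2\le2\epsilon\,\mathbb E\big[|a|^2\langle a,x-x'\rangle^2\big]\le C|x-x'|^2 .
$$

So Assumption II holds with a larger $L$ and bounded $\kappa$.

**Example 2: generalized ridge and lasso regression.** Let $f(x,\xi)=\frac12(\langle a,x-x_*\rangle-\nu)^2$, with $|x_*|\le L$. The label noise $\nu$ is a centered Gaussian variable, independent of $a$, with variance in $[1/L,L]$. Then

$$
F(x,\xi)=(\langle a,x-x_*\rangle-\nu)\,\tilde a,\qquad
\tilde a=\frac{a}{1+(1-\omega_1)\epsilon\langle a,M^{-1}a\rangle}.
$$

This noise need not be subgaussian, but a truncation gives almost the same rates.

**Corollary 4.** *In Example 2, suppose that Assumption I holds. Let $\gamma>0$ and $\delta=\epsilon^{1-\gamma}\sqrt{1+\operatorname{tr}\Omega}$. There is a coupling for which the three cases of Theorem 2 give, respectively,*

$$
\Big\|\max_{k\le n}D_k\Big\|_2\le C\delta,\qquad
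\Big\|\max_{k\le n}D_k\Big\|_2\le C\epsilon^{1-\gamma}\sqrt d,\qquad
\max_{k\le n}\|D_k\|_2^2\le C(\delta+\delta^2).
$$

*Here $C$ depends on $L$, $T$ and $\gamma$.*

The three cases cover generalized ridge regression, the lasso and the generalized lasso. Assumption I allows an $\ell_1$ weight up to $L/\sqrt m$, for which the penalty of a dense unit vector is of order one.

This example also shows why (2) uses the envelope. Take standard stochastic ADMM with $A=I$, $g=0$, $\alpha=1$ and $\epsilon=1/d$, and let $a$ be uniform on $\{\pm1\}^d$. Then $\tilde a=a/2$, so

$$\mathbb Ex_k-x_*=(1-\epsilon/2)^k(x_0-x_*).$$

The equation built from $f'$ predicts the factor $e^{-k\epsilon}$, which is wrong at order one.

## 4 Conclusion

Under Assumptions I and II, the SME describes individual trajectories of stochastic ADMM, up to step sizes at which the accumulated noise is of order one. For smooth regularizers, bounded $\kappa$ and $\operatorname{tr}K\ge1$, the worst-case root mean square error has exact order $\epsilon\sqrt{\operatorname{tr}K\log(1/\epsilon)}$. The dimension enters this rate only through $\operatorname{tr}K$.

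## 5 Future Work

We have not shown that the powers of $\ell$ in the maximal bounds are optimal, nor that Theorem 2(iii) is. The proof uses $\Sigma\succeq K/\kappa$ to supply the reservoir and to renew the buffer, so it does not cover degenerate noise. It also does not cover hard constraints, for which $g$ takes the value $+\infty$.

## Appendix A: Gaussian Comparison and Coupling Tools

Write $Y\preceq_{cx}Z$ if $\mathbb E\phi(Y)\le\mathbb E\phi(Z)$ for all convex $\phi$. Let $G\sim\mathcal N(0,I)$. We use four known results.

**(T1)** (van Handel, 2025, Theorem 1.1.) There is a universal $c_0\ge1$ such that every $I$-subgaussian $Y$ satisfies $Y\preceq_{cx}c_0G$.

**(T2)** (Hua, Song and Tudose, 2026, Proposition 3.3.) Let $Y$ be finitely supported, with $Y\preceq_{cx}\theta G$ for some $\theta\in(0,1)$. There is a coupling with $\mathbb E[G\mid Y]=Y$ in which the law of $G$ given $Y$ has a log-concave density with respect to $\mathcal N(0,I)$.

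**(T3)** (Caffarelli, 2000.) A law with a log-concave density with respect to $\mathcal N(0,I)$ is the image of $\mathcal N(0,I)$ under a 1-Lipschitz map.

**(T4)** (Nelson, 1973.) Let $Z\sim\mathcal N(0,vI)$ and $\mathsf T_r\phi(u)=\mathbb E\phi(ru+\sqrt{1-r^2}Z)$ for $0\le r\le1$. Take norms with respect to the law of $Z$. Then $\mathsf T_r$ contracts every $L^p$, and $\|\mathsf T_r\phi\|_2\le r\|\phi\|_2$ for centered $\phi$. Moreover, $\|\mathsf T_r\phi\|_p\le\|\phi\|_2$ if $r^2(p-1)\le1$. The last bound extends to vector-valued $\phi$ because $|\mathsf T_r\phi|\le\mathsf T_r|\phi|$.

We also use two standard inequalities for $p\ge2$. If $Y$ is $K$-subgaussian and $(d_k)$ are vector-valued martingale differences, then

$$
\|BY\|_p\le C\sqrt{p\operatorname{tr}(BKB^\top)},\qquad \Big\|\sum_kd_k\Big\|_p^2\le(p-1)\sum_k\|d_k\|_p^2, \tag{5}
$$

with a universal $C$. The first follows from Minkowski's inequality applied to the squared coordinates. For the second, let $Z=\sum_{i<k}d_i$. The function $s\mapsto\|Z+sd_k\|_p^2$ has derivative zero at $0$ and second derivative at most $2(p-1)\|d_k\|_p^2$.

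**Lemma 5.** *Let $Y\preceq_{cx}G$ have law $\mu$. There is a joint law $\pi_\mu$ of $G\sim\mathcal N(0,I)$ and a random matrix $0\preceq Q\preceq I$ such that, for an independent $Z\sim\mathcal N(0,I)$,*

$$
G+Q^{1/2}Z\sim\mu*\mathcal N(0,I). \tag{6}
$$

*Necessarily $\mathbb EQ=\operatorname{Cov}Y$. The map $\mu\mapsto\pi_\mu$ can be chosen Borel.*

*Proof.* Suppose first that $Y$ is as in (T2). Let $W,W'$ be independent Brownian motions, independent of $Y$. By (T3), the coupling in (T2) can be realized as $G=\Psi_Y(W_1)$, where each $\Psi_y$ is 1-Lipschitz and $\mathbb E\Psi_y(W_1)=y$. Itô's formula for the heat extension of $\Psi_Y$ gives

$$G=Y+\int_0^1J_t\,dW_t,\qquad\|J_t\|\le1 .$$

Put $Q=\int_0^1(I-J_tJ_t^\top)dt$ and $Z'=\int_0^1(I-J_tJ_t^\top)^{1/2}dW'_t$. Given $(Y,W)$, the vector $Z'$ has law $\mathcal N(0,Q)$. By Lévy's characterization, $G-Y+Z'$ is standard Gaussian given $Y$. This proves (6).

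The laws of pairs $(G,Q)$ with $G$ standard Gaussian and $0\preceq Q\preceq I$ form a weakly compact metrizable set. Relation (6) is closed in $(\mu,\pi)$. A general $Y$ is the limit of $(1-1/j)\mathbb E[Y\mid\mathcal P_j]$ along refining finite partitions $\mathcal P_j$, and these vectors satisfy the hypotheses of (T2). Compactness gives (6) for $Y$.

A closed relation with nonempty values in a compact metric space has a Borel selection, by the Kuratowski–Ryll-Nardzewski theorem. Comparing covariances in (6) gives $\mathbb EQ$. ∎

The next lemma changes the covariance of the first step of a Gaussian walk while moving its distant values very little.

**Lemma 6.** *Let $\beta>0$ and $v_j=2+\beta(j+1)$. Let $(w_j)_{j\ge1}$ be a centered Gaussian sequence with $\operatorname{Cov}(w_i,w_j)=v_{i\wedge j}I$. For each symmetric $\Delta$ with $\|\Delta\|\le1$ there is a centered Gaussian sequence $(w_j^\Delta)$, measurable in $(\Delta,w)$, with*

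$$\operatorname{Cov}(w_i^\Delta,w_j^\Delta)=v_{i\wedge j}I+\Delta .$$

*There are also vectors $\dot w_j$, depending only on $w$, such that the two differences below are centered Gaussian and*

$$
\operatorname{Cov}(w_j^\Delta-w_j)\preceq\frac{I}{1+\beta j},\qquad
\operatorname{Cov}(w_j^\Delta-w_j-\Delta\dot w_j)\preceq\frac{I}{(1+\beta j)^3}.
$$

*Proof.* We have $\operatorname{Cov}(w_i/v_i,w_j/v_j)=I/v_{i\vee j}$. Hence the vectors

$$
\eta_i=\frac{w_i/v_i-w_{i+1}/v_{i+1}}{(1/v_i-1/v_{i+1})^{1/2}}
$$

are independent and standard Gaussian. For $i\ge j$ and $|s|\le1$ define

$$
\theta_{ji}(s)=\frac{\sqrt\beta\,(v_j+s)}{\sqrt{(v_i+s)(v_{i+1}+s)}},\qquad
w_j^\Delta=\sum_{i\ge j}\theta_{ji}(\Delta)\eta_i,\qquad \dot w_j=\sum_{i\ge j}\theta'_{ji}(0)\eta_i .
$$

Since $w_i/v_i\to0$, we have $w^0_j=w_j$. Telescoping gives $\sum_{i\ge l}\theta_{ji}(s)\theta_{li}(s)=v_j+s$ for $j\le l$. This is the required covariance.

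The first derivative of $\log\theta_{ji}$ lies in $[0,(v_j+s)^{-1}]$, and the second lies in $[-(v_j+s)^{-2},0]$. Thus $|\theta'_{ji}|\le\theta_{ji}/(v_j+s)$ and $|\theta''_{ji}|\le\theta_{ji}/(v_j+s)^2$. As $v_j+s\ge1+\beta j$,

$$
\sum_{i\ge j}\theta'_{ji}(s)^2\le(1+\beta j)^{-1},\qquad\sum_{i\ge j}\theta''_{ji}(s)^2\le(1+\beta j)^{-3}.
$$

Apply Taylor's formula to the square-summable sequence $(\theta_{ji}(s))_{i\ge j}$ at each eigenvalue of $\Delta$. ∎

**Lemma 7.** *If $\Sigma,\Sigma'\succeq2K_0\succ0$, then*

$$
\|(\Sigma-K_0)^{1/2}-(\Sigma'-K_0)^{1/2}\|_F\le2\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F .
$$

*If they are the covariances of centered vectors $Y,Y'$, then $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le2\,\mathbb E|Y-Y'|^2$.*

The second statement is the inequality of Araki and Yamagami (1981).

*Proof.* Using the Frobenius inner product, put

$$
q(\Sigma,\Sigma')=\sup_{Z\ne0}\frac{\langle\Sigma-\Sigma',Z\rangle^2}{\langle Z,\Sigma Z+Z\Sigma'\rangle}
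=\sum_{i,j}\frac{(s_i-s_j')^2}{s_i+s_j'}\langle e_i,e_j'\rangle^2 ,
$$

where $(s_i,e_i)$ and $(s'_j,e'_j)$ are the eigenpairs of $\Sigma$ and $\Sigma'$. The quantity $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2$ is the same sum with weights $(\sqrt{s_i}-\sqrt{s'_j})^2$. It therefore lies between $q/2$ and $q$.

Subtracting $K_0$ leaves the numerator unchanged and at most halves the denominator. This proves the first claim. For the second, apply Cauchy–Schwarz to

$$\langle\Sigma-\Sigma',Z\rangle=\mathbb E\big[Y^\top Z(Y-Y')+(Y-Y')^\top ZY'\big]$$

to get $q\le2\mathbb E|Y-Y'|^2$. ∎

## Appendix B: Proof of Main Theorems

### B.1 Proof of Theorem 1

Constants in this subsection are universal. Multiply all increments by $c_0^{-1}K^{-1/2}$, and set $\beta=1/(2c_0^2\kappa)$. By (T1), the conditional law $\mu_k$ of $\zeta_{k+1}$ is now dominated by $\mathcal N(0,I)$ in convex order. Also $2\beta I\preceq\Sigma_k\preceq I$, and $K_0$ becomes $\beta I$. It suffices to prove (4) with $\|B\|_F^2$ in place of $\operatorname{tr}(BKB^\top)$.

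**Step 1: construction.** After $k$ steps we will have samples $\xi_1,\dots,\xi_k$, a buffer $U_k$ and a reservoir $h^k=(h_j^k)_{j\ge1}$ with the following property.

> $(\mathrm I_k)$ The samples have their prescribed law, $U_k\sim\mathcal N(0,3I)$, and the $h^k_j$ are independent $\mathcal N(0,\beta I)$ vectors. The samples, the buffer and the reservoir are mutually independent.

Choose $U_0$ and $h^0$ in this way, and put $H_t=\sum_{j\le t}h_j^0$. Write $\Xi_k=(\xi_1,\dots,\xi_k,h^k)$. The passage from $k$ to $k+1$ has four parts. Each draw uses fresh independent randomness.

1. Draw $N'\sim\mathcal N(0,I)$ and put $\widetilde U_k=U_k+\sqrt\beta N'$.

2. Draw $(G,Y)$ from the law of independent $\mathcal N(0,I)$ and $\mathcal N(0,(2+\beta)I)$ vectors, conditioned on $G+Y=\widetilde U_k$. Draw $Q$ given $G$ according to $\pi_{\mu_k}$. Put $\Delta=Q-\Sigma_k$, so that $\|\Delta\|\le1$.

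3. Put $w_j=Y+h_1^k+\dots+h_j^k$ and form $w^\Delta$ by Lemma 6. Draw $N''\sim\mathcal N(0,I)$ and set
$$
h_j^{k+1}=w_{j+1}^\Delta-w_j^\Delta,\qquad \Theta=G+w_1^\Delta+(\Sigma_k-2\beta I)^{1/2}N''.
$$

4. Take the prescribed law of $\xi_{k+1}$ given $\mathcal F_k$, together with an independent $U_{k+1}\sim\mathcal N(0,3I)$. Draw $(\xi_{k+1},U_{k+1})$ from this law conditioned on $\zeta_{k+1}+U_{k+1}=\Theta$.

We check $(\mathrm I_{k+1})$. Given $\mathcal F_k$, the objects $(G,Q)$, $Y$, $h^k$ and $N''$ are independent, and $(G,Q)\sim\pi_{\mu_k}$.

Condition also on $(G,Q)$. By Lemma 6, $h^{k+1}$ then consists of independent $\mathcal N(0,\beta I)$ vectors and is independent of $(w_1^\Delta,N'')$. The vector $\Theta-G$ is centered Gaussian with covariance

$$(2+2\beta)I+\Delta+\Sigma_k-2\beta I=2I+Q .$$

It follows that $h^{k+1}$ is independent of $(\mathcal F_k,\Theta)$. By (6), the law of $\Theta$ given $\mathcal F_k$ is $\mu_k*\mathcal N(0,3I)$. So part 4 is well defined and yields $(\mathrm I_{k+1})$.

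Let $\mathcal G_k$ be generated by $U_0$, $h^0$ and all randomness used in the first $k$ steps. Given $\mathcal G_k$, the vector

$$\Gamma_{k+1}=\sqrt\beta N'+(\Sigma_k-2\beta I)^{1/2}N''$$

has law $\mathcal N(0,\Sigma_k-\beta I)$. In the original coordinates, define $N_{k+1}=(\Sigma_k-K_0)^{-1/2}\Gamma_{k+1}$. Then (a) and (b) hold.

**Step 2: the error.** Fix $t$. For $k<t$, let $e_k=w^\Delta_{t-k}-w_{t-k}$, computed in the passage from $k$ to $k+1$. For $k\le t$, put

$$\Pi_k=S_k+U_k+\sum_{j\le t-k}h_j^k .$$

The construction gives

$$
\Pi_{k+1}=S_k+\Theta+w^\Delta_{t-k}-w_1^\Delta=\Pi_k+\Gamma_{k+1}+e_k .
$$

Since $\Pi_0=U_0+H_t$ and $\Pi_t=S_t+U_t$,

$$
R_t=U_0-U_t+\sum_{k<t}e_k. \tag{7}
$$

Given $\mathcal F_k$, the matrix $\Delta$ is centered and independent of $(Y,h^k)$. Hence $\mathbb E[\Delta\dot w_{t-k}\mid\Xi_k]=0$. Put $m_k=\mathbb E[Be_k\mid\Xi_k]$ and $\tilde e_k=Be_k-m_k$. Lemma 6, inequality (5) and conditional Jensen's inequality give

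$$
\|\tilde e_k\|_p\le\frac{C\sqrt p\,\|B\|_F}{(1+\beta(t-k))^{1/2}},\qquad
\|m_k\|_p\le\frac{C\sqrt p\,\|B\|_F}{(1+\beta(t-k))^{3/2}}. \tag{8}
$$

So $BU_0$, $BU_t$ and $\sum_km_k$ together have $L^p$ norm at most $C\beta^{-1}\sqrt p\,\|B\|_F$.

**Step 3: two martingales.** It remains to bound $\sum_k\tilde e_k$. Define

$$
\mathsf P\phi(u)=\mathbb E\phi(u+\sqrt\beta N'),\qquad \mathsf P^*\chi(v)=\mathbb E[\chi(U_k)\mid\widetilde U_k=v].
$$

Then $\mathsf P^*\mathsf P$ is the operator $\mathsf T_r$ for the law $\mathcal N(0,(3+\beta)I)$, with $r=3/(3+\beta)$.

Let $\psi_k(v)=\mathbb E[\tilde e_k\mid\Xi_k,\widetilde U_k=v]$, and treat $\Xi_k$ as a parameter. The pair $(U_k,\widetilde U_k)$ is independent of $\Xi_k$. Thus $\psi_k$ is centered for almost every value of the parameter. Put $\phi_k=\sum_{l\ge0}\mathsf T_r^l\psi_k$, so that $\phi_k-\mathsf P^*\mathsf P\phi_k=\psi_k$.

Choose an integer $l_0\le C\beta^{-1}\log p$ with $r^{2l_0}(p-1)\le1$. By (T4), a term of the series with $l<l_0$ has $L^p$ norm at most $\|\psi_k\|_p$. A term with $l\ge l_0$ has norm at most $r^{l-l_0}\|\psi_k\|_p$. Sum these bounds and then integrate over the parameter:

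$$
\|\phi_k(\widetilde U_k)\|_p\le C\beta^{-1}\log p\,\|\tilde e_k\|_p. \tag{9}
$$

Now write $\tilde e_k=d_k^++d_k^-$, where

$$
\begin{aligned}
d_k^+&=\big[\tilde e_k-\psi_k(\widetilde U_k)\big]+\big[\phi_k(\widetilde U_k)-\mathsf P\phi_k(U_k)\big],\\
d_k^-&=\mathsf P\phi_k(U_k)-\mathsf P^*\mathsf P\phi_k(\widetilde U_k).
\end{aligned}
$$

After part 1, the construction uses the past only through $(\Xi_k,\widetilde U_k)$. This has two consequences.

First, $\mathbb E[\tilde e_k\mid\mathcal G_k,N']=\psi_k(\widetilde U_k)$. Both brackets in $d^+_k$ are therefore centered given $\mathcal G_k$. Since $d_k^+$ is $\mathcal G_{k+1}$-measurable, the $d_k^+$ are martingale differences.

Second, the variables $d^-_i$ with $i>k$ are conditionally independent of $U_k$ given $(\Xi_k,\widetilde U_k)$. Also $\mathbb E[d_k^-\mid\Xi_k,\widetilde U_k]=0$, by the definition of $\mathsf P^*$. So $d^-_{t-1},\dots,d^-_0$ are martingale differences in this reversed order.

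Apply (5) to both sums, and use (8) and (9):

$$
\Big\|\sum_{k<t}\tilde e_k\Big\|_p\le\frac{Cp\log p}{\beta}\,\|B\|_F\Big(\sum_{j=1}^t\frac1{1+\beta j}\Big)^{1/2}
\le\frac{Cp\log p}{\beta^{3/2}}\,\|B\|_F\sqrt{\log(2t)} .
$$

Together with (7), this proves (4). ∎

### B.2 Reduction of the algorithm

Put $\lambda_k=u_k/\epsilon$. The optimality condition for the $z$-update gives $\lambda_k\in\partial g(z_k)$. Define the $\mathcal F_k$-measurable vectors

$$
s_k=r_k-u_k,\qquad y_k=x_k-\alpha^{-1}\widehat M^{-1}A^\top s_k,\qquad
\hat x_k=x_k-(1-\omega_1)M^{-1}A^\top(r_k+u_k).
$$

Write $F_{k+1}=F(\hat x_k,\xi_{k+1})$ and $\zeta_{k+1}=\zeta(\hat x_k,\xi_{k+1})$. Let $S_k=\sum_{i\le k}\zeta_i$ and $S_k^*=\max_{i\le k}|S_i|$.

Call $B$ *admissible* if it is the identity, or if $A=I$ and $B$ is a coordinate functional $B_i:x\mapsto x^i$. In the second case $M$ and $\widehat M$ are scalar.

**Proposition 8.** *Under Assumptions I and II(i),*

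$$
\widehat M(y_{k+1}-y_k)=-\epsilon\big(b(\hat x_k)+A^\top\lambda_k\big)+\epsilon\zeta_{k+1}. \tag{10}
$$

*For $k\le n$ and admissible $B$,*

$$
|\hat x_k|+|b(\hat x_k)|+|\lambda_k|\le C(1+\epsilon S_k^*), \tag{11}
$$

$$
|B(x_k-y_k)|+|B(\hat x_k-y_k)|+|B(z_k-Ay_k)|\le C\epsilon\Big(1+\epsilon S_k^*+\sum_{i\le k}(1-\tfrac1L)^{k-i}|B\zeta_i|\Big). \tag{12}
$$

*Proof.* For both values of $\omega_1$, the $x$-update and the $u$-update give

$$
\begin{aligned}
M(x_{k+1}-x_k)+A^\top r_k&=-\epsilon(F_{k+1}+A^\top\lambda_k),\\
s_{k+1}-s_k&=-\alpha r_k+(1-\alpha)A(x_{k+1}-x_k).
\end{aligned}
$$

Eliminating $r_k$ yields (10), because $\widehat M=M+\frac{1-\alpha}\alpha A^\top A$. Eliminating $x_{k+1}-x_k$ yields, with $P=AM^{-1}A^\top$,

$$
s_{k+1}=(1-\alpha)(I-P)s_k-\epsilon\big(\alpha I+2(1-\alpha)P\big)\lambda_k-\epsilon(1-\alpha)AM^{-1}F_{k+1}. \tag{13}
$$

The left side of (12) is at most $C(|Bs_k|+\epsilon|\lambda_k|)$. For small $\epsilon$, the growth conditions therefore give

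$$|\hat x_k|+|b(\hat x_k)|+|\lambda_k|\le C(1+|y_k|+|s_k|).$$

Inserting this in (13),

$$
|s_{k+1}|\le\big(1-\tfrac1{2L}\big)|s_k|+C\epsilon(1+|y_k|+|\zeta_{k+1}|).
$$

Let $\bar y_k=1+\max_{i\le k}|y_i|$. Since $|s_0|\le C\epsilon$ and $|\zeta_i|\le2S_i^*$, we get $|s_k|\le C\epsilon(\bar y_k+S_k^*)$. Summing (10) then gives

$$\bar y_k\le C(1+\epsilon S_k^*)+C\epsilon\sum_{i<k}\bar y_i .$$

Gronwall's lemma proves (11). Applying $B$ to (13) and using (11) proves (12). ∎

### B.3 Comparison with the modified equation

In this subsection we assume I, II(i), $\epsilon\operatorname{tr}\Sigma(0)\le L$, and $\Sigma(x)\succeq2K_0\succ0$ for a fixed matrix $K_0$. We also assume that the samples are realized on a space with properties (a) and (b) of Theorem 1. Define $R_k$ by (3) with $\Sigma_k=\Sigma(\hat x_k)$, and put $\tilde\sigma=(\Sigma-K_0)^{1/2}$. By Lemma 7,

$$
\epsilon\|\tilde\sigma(x)-\tilde\sigma(y)\|_F^2\le4L|x-y|^2. \tag{14}
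$$

Using independent Brownian bridges, construct independent Brownian motions $W^0,W^1$ with

$$
K_0^{1/2}W^0_{k\epsilon}=\sqrt\epsilon H_k,\qquad W^1_{(k+1)\epsilon}-W^1_{k\epsilon}=\sqrt\epsilon N_{k+1}.
$$

Let $X$ be the strong solution, started at $x_0$, of

$$
\widehat M\,dX_t=-(b(X_t)+A^\top\Lambda_t)dt+\sqrt\epsilon K_0^{1/2}dW_t^0+\sqrt\epsilon\,\tilde\sigma(X_t)dW_t^1,\qquad\Lambda_t\in\partial g(AX_t).
$$

Since $K_0+\tilde\sigma^2=\Sigma$, Lévy's characterization shows that $X$ solves (2).

Write $k=\lfloor t/\epsilon\rfloor$. Let $\mathcal H_t$ be generated by $\mathcal G_k$, the whole of $W^0$, and $W^1$ up to time $t$. By (a) and (b), $W^1$ is an $(\mathcal H_t)$-Brownian motion. Both $X_t$ and the $k$-th iterates are $\mathcal H_t$-measurable. The integral $\int\tilde\sigma(X)dW^1$ is a limit of Riemann sums, so it is unchanged by this enlargement of the filtration.

Define $\mathcal E_0=0$ and

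$$
\widehat M\,d\mathcal E_t=-\big[b(\hat x_k)-b(X_t)+A^\top(\lambda_k-\Lambda_t)\big]dt+\sqrt\epsilon\,\big[\tilde\sigma(\hat x_k)-\tilde\sigma(X_t)\big]dW_t^1 . \tag{15}
$$

This is an $(\mathcal H_t)$-semimartingale. Put $\bar X=X+\mathcal E$. For admissible $B$ and $k\le n$, define the defect

$$
\mathfrak d_k^B=\sup_{k\epsilon\le t\le(k+1)\epsilon}\Big(|B(x_k-\bar X_t)|+|B(\hat x_k-\bar X_t)|+|B(z_k-A\bar X_t)|\Big).
$$

Write $\mathfrak d_k=\mathfrak d_k^I$ and $\bar\delta=\max_{k\le n}\|\mathfrak d_k\|_2$. Then

$$
D_k\le C|\mathcal E_{k\epsilon}|+\mathfrak d_k. \tag{16}
$$

**Proposition 9.** *For $p\ge2$, $k\le n$ and admissible $B$,*

$$
\|\mathfrak d_k^B\|_p\le C\epsilon\Big(1+\|\epsilon S_n^*\|_p+\sqrt p\max_{i\le n+1}\|B\zeta_i\|_p+\|BR_k\|_p\Big). \tag{17}
$$

*In the three cases of Theorem 2 we have, respectively, with suprema over $t\le n\epsilon$,*

$$
\mathbb E\sup_t|\mathcal E_t|^2\le C\bar\delta^2,\qquad
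\mathbb E\sup_t|\mathcal E_t|^2\le C\sum_{i=1}^d\Big\|\max_{k\le n}\mathfrak d_k^{B_i}\Big\|_2^2,\qquad
\sup_t\mathbb E|\mathcal E_t|^2\le C(\bar\delta+\bar\delta^2).
$$

*Proof.* By (3), (10) and (15), for $k\epsilon\le t\le(k+1)\epsilon$,

$$
\begin{aligned}
\widehat M(\bar X_t-y_k)={}&\widehat M(x_0-y_0)-\epsilon R_k-(t-k\epsilon)\big(b(\hat x_k)+A^\top\lambda_k\big)\\
&+\sqrt\epsilon K_0^{1/2}(W_t^0-W^0_{k\epsilon})+\sqrt\epsilon\,\tilde\sigma(\hat x_k)(W_t^1-W^1_{k\epsilon}).
\end{aligned}
$$

Apply $B$. By Doob's inequality and conditional Jensen's inequality, the supremum of each Brownian term has $L^p$ norm at most

$$
C\epsilon\sqrt p\,\big\|\big(\operatorname{tr}B\Sigma(\hat x_k)B^\top\big)^{1/2}\big\|_p\le C\epsilon\sqrt p\,\|B\zeta_{k+1}\|_p .
$$

With (11) and (12), this gives (17).

Next write $\mathcal E=\mathcal J+\mathcal I$, where

$$\mathcal J_t=-\widehat M^{-1}\int_0^tA^\top(\lambda_{\lfloor s/\epsilon\rfloor}-\Lambda_s)\,ds .$$

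We have $|\hat x_k-X_t|\le|\mathcal E_t|+\mathfrak d_k$. Use (14), and apply the Cauchy–Schwarz and Doob inequalities in each coordinate. This gives

$$
\mathbb E\sum_i\sup_{s\le t}|\mathcal I_s^i|^2\le C\int_0^t\mathbb E|\mathcal E_s|^2ds+C\bar\delta^2. \tag{18}
$$

*Case (i).* Here $|\lambda_k-\Lambda_t|\le L|z_k-AX_t|\le C(|\mathcal E_t|+\mathfrak d_k)$. So $\mathcal J$ also satisfies (18), and Gronwall's lemma applies.

*Case (ii).* Here $z_k-X_t=\mathcal J_t+\eta_t$, with $\eta_t=\mathcal I_t+z_k-\bar X_t$. Monotonicity of $\partial g_i$ gives $\dot{\mathcal J}_t^i\,(\mathcal J_t^i+\eta_t^i)\le0$ almost everywhere. Thus $|\mathcal J^i|$ cannot increase while it exceeds $|\eta^i|$, and

$$
\sup_{s\le t}|\mathcal J_s^i|\le\sup_{s\le t}|\eta_s^i|\le\sup_{s\le t}|\mathcal I_s^i|+\max_{k\le n}\mathfrak d_k^{B_i}.
$$

Square, sum over $i$, and use (18) together with $\mathfrak d_k^2\le9\sum_i(\mathfrak d_k^{B_i})^2$. Gronwall's lemma again gives the claim.

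*Case (iii).* The assumptions imply $\epsilon\operatorname{tr}\Sigma(x)\le C(1+|x|^2)$. Linear growth, (11) and Gronwall's lemma give $\|X_t\|_2+\|\epsilon S_n^*\|_2\le C$. Hence $\|\lambda_k-\Lambda_t\|_2\le C$.

Since $A\mathcal E_t=(z_k-AX_t)-(z_k-A\bar X_t)$, monotonicity of $\partial g$ gives

$$
-\langle A\mathcal E_t,\lambda_k-\Lambda_t\rangle\le\mathfrak d_k\,|\lambda_k-\Lambda_t| .
$$

Itô's formula for (15) now yields

$$
\mathbb E\langle\mathcal E_t,\widehat M\mathcal E_t\rangle\le C\int_0^t\mathbb E|\mathcal E_s|^2ds+C(\bar\delta+\bar\delta^2),
$$

and Gronwall's lemma completes the proof. ∎

**Proof of Theorem 2.** Apply Theorem 1 to $\zeta_{k+1}=\zeta(\hat x_k,\xi_{k+1})$. The hypotheses of this subsection then hold. By (5) and Doob's inequality,

$$\|B\zeta_i\|_p\le C\sqrt{p\operatorname{tr}(BKB^\top)},\qquad\|\epsilon S_n^*\|_p\le Cp .$$

So (4) and (17) give

$$
\|\mathfrak d_k^B\|_p\le C\kappa^{3/2}\,p\log p\;\epsilon\sqrt{\big(1+\operatorname{tr}(BKB^\top)\big)\ell}.
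$$

Taking $p=2$ gives $\bar\delta\le C\delta$. Taking $p=2+\log(n+1)$ gives

$$
\Big\|\max_{k\le n}\mathfrak d_k^B\Big\|_2\le(n+1)^{1/p}\max_{k\le n}\|\mathfrak d_k^B\|_p\le C\kappa^{3/2}\epsilon\,\ell^2\sqrt{1+\operatorname{tr}(BKB^\top)} .
$$

Finally, $\sum_i\big(1+\operatorname{tr}(B_iKB_i^\top)\big)=d+\operatorname{tr}K$. All three parts follow from (16) and Proposition 9. ∎

**Proof of Corollary 4.** Constants may now depend on $\gamma$ and on the moment orders. By (5) and Cauchy–Schwarz,

$$
\|B\zeta(x,\xi)\|_p\le C(1+|x|)\sqrt{\operatorname{tr}(B\Omega B^\top)} .
$$

Assumption II(i) follows as in Example 1, after enlarging $L$. By (5), (11) and Doob's inequality,

$$\|\epsilon S_k^*\|_p^2\le C\epsilon\sum_{i<k}\big(1+\|\epsilon S_i^*\|_p^2\big).$$

Hence every fixed moment of $\epsilon S_n^*$ and of $\hat x_k$, $k\le n$, is bounded.

For each $v$, Cauchy–Schwarz gives

$$
\langle v,\Omega v\rangle^2\le\mathbb E\langle v,\tilde a\rangle^2\cdot\mathbb E\big[\langle v,a\rangle^2(1+L\epsilon|a|^2)^2\big]\le C\langle v,\Omega v\rangle\,\mathbb E\langle v,\tilde a\rangle^2 .
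$$

So $\mathbb E\tilde a\tilde a^\top\succeq\Omega/C$.

Let $[\cdot]$ denote clipping to the interval $[-\vartheta,\vartheta]$, where $\vartheta=\epsilon^{-\gamma/10}$. Put

$$F^0=\big([\langle a,x-x_*\rangle]-[\nu]\big)\tilde a,\qquad\zeta^0=\mathbb EF^0-F^0 .$$

Then $\zeta^0$ is $C\vartheta^2\Omega$-subgaussian. Conditioning on $a$ shows that both $\zeta$ and $\zeta^0$ have covariance at least $2K_0$, where $K_0=c_2\Omega$ and $c_2>0$ depends only on $L$.

Apply Theorem 1 to $\zeta^0(\hat x_k,\xi_{k+1})$ along the original iterates, with $K=C\vartheta^2\Omega$ and $\kappa$ chosen so that $K/(2\kappa)=K_0$. Its error satisfies

$$\|BR_k^0\|_p\le C\vartheta^4\sqrt{\ell\operatorname{tr}(B\Omega B^\top)} .$$

For $q\ge1$ we have $|s-[s]|\le|s|^q\vartheta^{1-q}$, and so

$$
\|\zeta(x,\xi)-\zeta^0(x,\xi)\|_p\le C\epsilon^{-1/2}(1+|x|)^q\vartheta^{1-q}.
$$

Let $\tilde\sigma^0=(\operatorname{Cov}\zeta^0-K_0)^{1/2}$. The difference $R_k-R_k^0$ is the sum of the $(\mathcal F_k)$-martingale with increments $\zeta-\zeta^0$ and the $(\mathcal G_k)$-martingale with increments $(\tilde\sigma^0-\tilde\sigma)(\hat x_k)N_{k+1}$. By (5) and Lemma 7, each has $L^p$ norm at most $C\epsilon^{-1}\vartheta^{1-q}$. This is bounded when $q$ is large enough.

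Now (17) gives

$$\|\mathfrak d_k^B\|_p\le C\epsilon^{1-\gamma/2}\sqrt{1+\operatorname{tr}(B\Omega B^\top)} .$$

Take $p=\max(2,2/\gamma)$, so that $(n+1)^{1/p}\le C\epsilon^{-\gamma/2}$. The three bounds follow from (16) and Proposition 9, using $\operatorname{tr}\Omega\le Ld$ in the second. ∎

### B.4 Proof of Theorem 3

Work in an eigenbasis of $K$, with eigenvalues $K_i$. Let $\chi$ equal $2/3$ with probability $1/3$, and $-1/3$ otherwise. It is 1-subgaussian, with variance $2/9$ and third moment $2/27$.

Take the SGD case of (1), with $x_0=0$ and $f(x,\xi)=-\langle\xi,x\rangle$. Let the coordinates of $\xi$ be independent and distributed as $\sqrt{K_i}\,\chi$. Assumptions I and II hold with $\kappa=9/2$.

Fix a coupling and a coordinate $i$. After division by $\epsilon\sqrt{K_i}$, the sequence $x_k^i$ becomes a random walk $S_k$ with steps $\chi$. The sequence $X^i_{k\epsilon}$ becomes a centered Gaussian walk $Z_k$ with the same variance.

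Let $J=\lfloor\log_2n\rfloor$. For a dyadic interval $I\subset\{1,\dots,2^J\}$ of length $2l$, with left half $I^-$, put

$$
a_I(S)=\frac1{2l}\sum_{k\in I^-}(S_{k+l}-S_k).
$$

This is a sum of independent steps with weights $\frac1{2l}(1,2,\dots,l,\dots,2,1)$. Therefore

$$
\mathbb Ea_I(S)^3\ge\frac{2}{27}\cdot\frac l{32},\qquad \mathbb Ea_I(Z)^3=0,\qquad\|a_I(S)\|_4^2+\|a_I(Z)\|_4^2\le Cl,
$$

with a universal $C$. Factor the difference of cubes and apply Cauchy–Schwarz. This gives

$$\mathbb E\big(a_I(S)-a_I(Z)\big)^2\ge c_1$$

for a universal $c_1>0$.

The numbers $\sqrt{|I|}\,a_I(S-Z)$ are the coefficients of $S-Z$ along orthonormal Haar vectors. There are $J$ dyadic scales, and at each scale the lengths $|I|$ add up to $2^J$. By Bessel's inequality,

$$
2^{-J}\sum_{k=1}^{2^J}\mathbb E(S_k-Z_k)^2\ge2^{-J}\sum_I|I|\,c_1=c_1J .
$$

Multiply by $\epsilon^2K_i$ and sum over $i$. The average of $\mathbb E|x_k-X_{k\epsilon}|^2$ over $1\le k\le2^J$ is at least $c_1\epsilon^2J\operatorname{tr}K$, and so is the maximum. ∎
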